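# INTRANSITIVITY BREAKS THE THREE-BUCKET CAP: A PROOF BY HAND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A poker player who sorts hands into too few buckets loses value. Anonymous (2026) located the point at which this happens in one-card poker. The fewest automaton states that keep the equilibrium value equal a partition number, the *joint width*. With the opening check forced and no raises, this number is two or three on ordered decks of 3 to 40 cards, but intransitive showdowns reach four on five cards and seven on seven. The original proofs of these widths rest on linear programming and enumeration. We prove all of these statements without a computer. On an ordered deck, writing the bettor's gain in two ways reduces the game to a convex function of one variable. Two buckets suffice exactly when that function has an integer minimizer. The argument works for every deck size, so it also proves the conjecture that the width is three at sizes congruent to 3, 5, 6, 8 modulo 10 and two otherwise. Each intransitive width follows from one linear identity.

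## 1 INTRODUCTION

Poker programs treat many private hands as one, and each such merger risks some of the game's value. Anonymous (2026), called the source paper below, asks how many buckets are needed to lose nothing in one-card poker. Its answer has three parts. Its Theorem 4.2 identifies the minimum number of automaton states with the joint width. Its Theorem 5.1 determines the width on ordered decks of up to forty cards, where it never exceeds three. Its title result is that intransitive showdown relations exceed that cap, up to one bucket per card.

The first part has a short proof already, and the labor lies in the other two. For the ordered deck, the source paper searches partitions up to eleven cards. Beyond that it solves linear programs for the range of each optimal call probability and enumerates the surviving pure strategies, one deck size at a time. Width four comes from a partition search, and width seven is certified by 21 dual solutions, one for each pair of cards that might be merged.

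We avoid examining partitions at all. On an ordered deck we bound the caller's loss using only the sum of the call probabilities, and a threshold strategy meets the bound for every value of that sum. On the two intransitive decks we show that the optimal call probabilities are unique, and count their distinct values.

This gives three proofs, none of which assumes a result of the source paper.

- **States equal the joint width, by one inclusion** (Theorem 4.1). This holds on every label-separated game and for either seat. The machine used is the source paper's, and for this part we claim only a shorter presentation.
- **The ordered deck is a problem in one variable** (Theorem 5.1). One argument replaces the 38 computations and removes the restriction to forty cards.
- **One identity gives each intransitive width** (Theorem 5.2). It excludes all smaller partitions at once.

## 2 RELATED WORK

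**Automata and abstraction.** Černý et al. (2020) represent extensive-form strategies by finite state machines, and Gilpin & Sandholm (2007) construct abstractions that preserve equilibria. The definitions and target statements used here are those of Anonymous (2026), as are the relations of widths four and seven. Lemma 4.2 is that paper's direct program together with its Proposition A.5, and we derive it again. That paper also observes that optimal play at the two ends of an ordered deck makes every two-bucket optimum pure. We use this observation, but obtain the behavior at the ends from the equality case of our bound. We know of no other proof of its theorems.

**Solved poker models.** Threshold calling goes back to the continuous model of von Neumann & Morgenstern (1944); see Ferguson & Ferguson (2003). Kuhn (1950) solved a three-card game. Krityakierne et al. (2024) study the ordered game of Section 5 with a general bet size, using linear programs of size linear in the deck. For a bet of two they observe that decks of size divisible by nine recover the continuous value. Ganzfried (2021) gives equilibrium strategies for $n$-card Kuhn poker with a free opening and verifies them numerically for $n\le 500$. The threshold shape is therefore classical. Our addition is inequality (4), which proves optimality and decides when a pure optimum exists.

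**Uniqueness of optimal strategies.** The identities behind Theorem 5.2 are instances of linear programming duality and complementary slackness, though neither is needed to check them. The parity step in its proof is borrowed from the theory of tournament games (Fisher & Ryan, 1992; Laffond et al., 1993).

## 3 PRELIMINARIES

**The game family.** Each of two players antes one unit and receives a private card, the ordered pair being uniform among pairs of distinct cards from a deck of size $n$. Player 1 checks or bets one unit. After a check, player 2 checks or bets one unit. A player facing a bet folds, calls, or raises by one unit where the finite betting tree allows it. A player who folds forfeits its stake. A call or two checks lead to a showdown, where the winner collects the loser's stake. The *showdown relation* is a tournament on the deck: of any two cards, exactly one beats the other. The deck is *ordered* if this relation is transitive. Player 1's equilibrium value is $v^\star$.

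In the *forced-check, raise-free* game, player 1 must open with a check and nobody may raise. Player 1's only choice is then whether to call a bet.

**Automaton strategies.** Fix one seat to be restricted. Apart from player 1's opening, a decision of this seat is a pair $(c,h)$ of a card and a public history. To reach it, a machine reads $c$ and then the opponent's actions in $h$. The last symbol read is the *label* $\ell(h)$. The game is *label-separated* if $\ell$ is injective on the histories of these decisions.

A $k$-state *skeleton* $\delta$ is a transition function on the states $0,\dots,k-1$, started at $0$. Let $q_\delta(c,h)$ be its state just before it reads the label. Its admissible pure plans are

$$S_\delta=\{\pi:\ \pi(c,h)\text{ is a function of }(q_\delta(c,h),\ell(h))\}.$$

A $k$-*bucketing* is a map $f$ from the deck to $\{0,\dots,k-1\}$. Its nonempty fibers partition the deck into at most $k$ buckets, and the plans that respect them are

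$$S(f)=\{\pi:\ \pi(c,h)\text{ is a function of }(f(c),h)\}.$$

Opening actions are unconstrained in both sets. A set of plans *attains the value* if some mixture over it, drawn before the deal, guarantees the seat its equilibrium value against an unrestricted opponent. Every superset of such a set also attains the value.

**Definition 3.1 (State count and joint width).** The *state count* $k^\star$ is the least $k$ for which $S_\delta$ attains the value for some $k$-state skeleton. The *joint width* $J$ is the least $k$ for which $S(f)$ attains the value for some $k$-bucketing.

In the forced-check, raise-free game we always restrict player 1. There is then only one history $h$, so the game is label-separated, and $J$ is called the *width*. We write $a^+=\max\{a,0\}$.

## 4 MAIN RESULTS

We first pass from machines to buckets, and then from buckets to call probabilities. Section 5 evaluates the resulting widths.

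**Theorem 4.1 (The identity).** *For either seat of any label-separated game in the family, $k^\star=J$.*

*Proof.* Given $\delta$, put $f(c)=\delta(0,c)$. The pair $(f(c),h)$ determines $(q_\delta(c,h),\ell(h))$, so $S_\delta\subseteq S(f)$. If no public symbol changes the state, the second pair is $(f(c),\ell(h))$, which determines the first, so $S_\delta=S(f)$. Every $k$-bucketing arises from a $k$-state skeleton of this kind, so the two minima agree. □

**Lemma 4.2 (The caller's loss).** *In the forced-check, raise-free game, let player 1 call with probability $x_c$ on card $c$, and set*

$$g_d(x)=\sum_{c:\ d\text{ beats }c}x_c+\sum_{c:\ c\text{ beats }d}(2-3x_c),\qquad L(x)=\sum_d g_d(x)^+ . \tag{1}$$

*Then $v^\star=-\min L/(n(n-1))$, the minimum being over $[0,1]^n$. A bucketing attains the value exactly when some minimizer of $L$ is constant on its buckets. Hence the width is the least number of distinct coordinates in a minimizer of $L$.*

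*Proof.* If player 2 always checks, the expected payoff is zero by symmetry. Betting with $d$ against $c$ changes player 2's payoff from $1$ to $1+x_c$ if $d$ beats $c$, and from $-1$ to $1-3x_c$ otherwise. So $g_d$ is the total gain from betting with $d$, and a best response earns $L(x)/(n(n-1))$. A mixture over $S(f)$ has call probabilities constant on each bucket. Conversely, any such vector is realized by tossing one biased coin per bucket. □

We call the minimizers of $L$ *optimal*.

## 5 EXACT WIDTHS

All games in this section are forced-check and raise-free. By Theorem 4.1, each width below is also the minimum number of states.

**Theorem 5.1 (Every ordered deck).** *On an ordered deck of $n\ge3$ cards, the width is three if $n\equiv3,5,6,8\pmod{10}$ and two otherwise. In both cases it is attained by a partition into intervals of rank.*

*Proof.* Number the cards $0,\dots,n-1$ from strongest to weakest, and put $t=\sum_c x_c$. The gain $g_d=2d-3\sum_{c<d}x_c+\sum_{c>d}x_c$ can be written in two ways:

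$$g_d=[\,2d-3t\,]+3x_d+4\sum_{c>d}x_c, \tag{2}$$

$$g_d=[\,t-1-2d\,]+(1-x_d)+4\sum_{c<d}(1-x_c). \tag{3}$$

The terms after the brackets are nonnegative. The two brackets have negative sum, so at most one is positive. Therefore

$$g_d^+\ \ge\ (2d-3t)^++(t-1-2d)^+ . \tag{4}$$

Summing over the cards gives $L(x)\ge F(t)$ for the convex function

$$F(t)=\sum_{d=0}^{n-1}(2d-3t)^++\sum_{d=0}^{n-1}(t-1-2d)^+ .$$

*Three intervals suffice.* Every $t\in[0,n]$ is the sum of a *threshold vector* $(1,\dots,1,\theta,0,\dots,0)$, with $\theta\in[0,1]$ at some card $e$. For this vector, $g_d$ equals the bracket in (2) when $d>e$, it equals the bracket in (3) when $d<e$, and $g_e=-e\le0$. So (4) is an equality for every $d$. It follows that a vector is optimal exactly when its sum minimizes $F$ and (4) is an equality for every $d$. In particular some threshold vector is optimal, and its level sets are at most three intervals.

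*Two buckets suffice exactly when $F$ has an integer minimizer.* The first sum in $F$ strictly decreases until $t=2(n-1)/3$ and is zero afterwards. The second is zero until $t=1$ and strictly increases afterwards. As $n\ge3$, every minimizer satisfies

$$1\le t\le 2(n-1)/3 .$$

For such $t$, the bracket in (3) is nonnegative at $d=0$, and the bracket in (2) is nonnegative at $d=n-1$. Equality in (4) then forces $x_0=1$ and $x_{n-1}=0$. Thus the width is at least two, and it equals two exactly when some optimal vector has only zeros and ones. Such a vector has an integer sum. Conversely, the threshold vector of an integer minimizer has only zeros and ones, and gives two intervals.

*The period is ten.* For $0<t<2n/3$, away from breakpoints, counting the positive terms of $F$ gives

$$F'(t)=\varphi(t)-3n,\qquad \varphi(t)=\Big\lfloor\frac{t+1}{2}\Big\rfloor+3\Big\lceil\frac{3t}{2}\Big\rceil .$$

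At $t=2j$ the function $\varphi$ jumps from $10j$ to $10j+3$. At $t=2j+1$ it jumps from $10j+6$ to $10j+7$. By convexity, an integer $t\in(0,2n/3)$ minimizes $F$ exactly when its jump contains $3n$, endpoints included. Any integer whose jump contains $3n$ satisfies $3n-3\le5t\le3n$, so it does lie in $(0,2n/3)$.

Hence $F$ has an integer minimizer exactly when $3n\equiv0,1,2,3,6,7\pmod{10}$. The remaining cases are $n\equiv3,5,6,8\pmod{10}$. □

The proof also supplies the value. At $n=12$, for example, $3n=36$ lies in the jump at $t=7$, and $F(7)=13$. This gives $v^\star=-13/132$, the value computed in the source paper.

**Intransitive relations.** Let $R_5$ be the order on cards $0,\dots,4$, strongest first, with one comparison reversed so that $4$ beats $1$. Let $R_7$ be the relation on cards $0,\dots,6$ in which $0$ beats every other card and the remaining wins are as follows.

| card | 1 | 2 | 3 | 4 | 5 | 6 |
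|---|---|---|---|---|---|---|
| beats | 2, 3, 4 | 3, 4, 5 | 4, 6 | 5, 6 | 1, 3 | 1, 2, 5 |

In the source paper's notation, the cards of $R_5$ are $K,Q,J,T,9$ and those of $R_7$ are $8,9,T,J,Q,K,A$, in these orders.

**Theorem 5.2 (Beyond the cap).** *The relation $R_5$ has width four and value $-3/23$. The relation $R_7$ has width seven and value $-2578/22015$.*

*Proof.* For $0\le\beta\le1$ we have $g^+\ge\beta g$. When $0<\beta<1$, equality requires $g=0$. Appendix A writes out the expansions and substitutions used below.

For $R_5$, expanding (1) gives

$$23L\ \ge\ 23g_0+12g_1+13g_2+16g_4=60+123(1-x_0)+13(1-x_2)\ \ge\ 60 .$$

Equality throughout requires $x_0=x_2=1$ and $g_1=g_2=g_4=0$. These equations read $3x_4=2+x_3$, $3x_1=1+x_3+x_4$ and $x_1=3x_3$. Their only solution is

$$x=\tfrac1{23}(23,\,15,\,23,\,5,\,17).$$

Here $g_0=60/23$ and $g_3<0$, so equality holds. This vector is the unique optimum, and it has four distinct coordinates.

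For $R_7$, expanding (1) gives

$$\begin{aligned}3145L\ &\ge\ 3145g_0+667g_1+363g_2+1015g_3+247g_4+439g_5+1291g_6\\&=15468+12066(1-x_0)\ \ge\ 15468 .\end{aligned}$$

Equality throughout holds exactly when $x_0=1$ and $g_1=\dots=g_6=0$. One solution is

$$x=\tfrac1{3145}(3145,\,3095,\,1391,\,2573,\,2957,\,2669,\,2783).$$

The $6\times6$ matrix of these equations in $x_1,\dots,x_6$ has zero diagonal and odd entries elsewhere. Its square is the identity modulo 2, so its determinant is odd and there is no other solution. The unique optimum thus has seven distinct coordinates. Lemma 4.2 gives both widths and both values. □

The same method recovers the source paper's conclusion about score sequences, which list how many cards each card beats.

**Corollary 5.3 (Equal scores, different widths).** *Some relation with the same score sequence as $R_7$ has width one.*

*Proof.* Let $0$ beat every other card, and make $\{1,2,3\}$ and $\{4,5,6\}$ cyclic triples. Let each $i\in\{1,2,3\}$ lose to $i+3$ and beat the other two cards of $\{4,5,6\}$. The scores are $6,3,3,3,2,2,2$, as in $R_7$. Now

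$$L\ge g_0+g_1+g_2+g_3=18-9x_0-x_1-x_2-x_3\ge6 .$$

Always calling gives $g=(6,0,0,0,-2,-2,-2)$, so this constant vector is optimal. □

## 6 CONCLUSION

On an ordered deck, the best way to spend a given total of call probability is to spend it from the top. At most one card is then left to mix, so three buckets suffice at every deck size. The third bucket is needed exactly when no optimal total is an integer. A cycle in the showdown relation can instead force several indifference equations at once, and their unique solution can separate every card.

These arguments establish both theorems of Anonymous (2026) and its title result, and settle its conjecture on ordered decks. We have not reproved its other computations, such as the census of tournaments by width and the four-card example for player 2.

## AI USE STATEMENT

An AI system produced the proofs and the text of this paper.

## REPRODUCIBILITY STATEMENT

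No proof depends on running a program. The arithmetic omitted from Section 5 is printed in Appendix A.

## A TECHNICAL PROOFS

This appendix verifies the arithmetic in Theorem 5.2. Each table lists the coefficients of the gains (1), and its last row is their weighted sum.

**The five-card relation.**

| | weight | constant | $x_0$ | $x_1$ | $x_2$ | $x_3$ | $x_4$ |
|---|---|---|---|---|---|---|---|
| $g_0$ | 23 | 0 | 0 | 1 | 1 | 1 | 1 |
| $g_1$ | 12 | 4 | −3 | 0 | 1 | 1 | −3 |
| $g_2$ | 13 | 4 | −3 | −3 | 0 | 1 | 1 |
| $g_3$ | 0 | 6 | −3 | −3 | −3 | 0 | 1 |
| $g_4$ | 16 | 6 | −3 | 1 | −3 | −3 | 0 |
| sum | | 196 | −123 | 0 | −13 | 0 | 0 |

The constant is $196=60+123+13$. At the stated vector, $23g=(60,0,0,-28,0)$. The value is $-60/(23\cdot20)=-3/23$.

**The seven-card relation.**

| | weight | constant | $x_0$ | $x_1$ | $x_2$ | $x_3$ | $x_4$ | $x_5$ | $x_6$ |
|---|---|---|---|---|---|---|---|---|---|
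| $g_0$ | 3145 | 0 | 0 | 1 | 1 | 1 | 1 | 1 | 1 |
| $g_1$ | 667 | 6 | −3 | 0 | 1 | 1 | 1 | −3 | −3 |
| $g_2$ | 363 | 6 | −3 | −3 | 0 | 1 | 1 | 1 | −3 |
| $g_3$ | 1015 | 8 | −3 | −3 | −3 | 0 | 1 | −3 | 1 |
| $g_4$ | 247 | 8 | −3 | −3 | −3 | −3 | 0 | 1 | 1 |
| $g_5$ | 439 | 8 | −3 | 1 | −3 | 1 | −3 | 0 | −3 |
| $g_6$ | 1291 | 6 | −3 | 1 | 1 | −3 | −3 | 1 | 0 |
| sum | | 27534 | −12066 | 0 | 0 | 0 | 0 | 0 | 0 |

The constant is $27534=15468+12066$. At the stated vector $3145g_0=15468$, and

$$\begin{aligned}
3145g_1&=9435+1391+2573+2957-3(2669+2783)=0,\\
3145g_2&=9435+2573+2957+2669-3(3095+2783)=0,\\
3145g_3&=15725+2957+2783-3(3095+1391+2669)=0,\\
3145g_4&=15725+2669+2783-3(3095+1391+2573)=0,\\
3145g_5&=15725+3095+2573-3(1391+2957+2783)=0,\\
3145g_6&=9435+3095+1391+2669-3(2573+2957)=0.
\end{aligned}$$

The value is $-15468/(3145\cdot42)=-2578/22015$.
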